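# A Short Proof of the Central Limit Theorem for Nested Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested sequential Monte Carlo (NSMC) replaces the intractable steps of a fully adapted particle filter by an inner Monte Carlo procedure. Naesseth, Lindsten and Schön showed that its estimates are asymptotically normal, with an explicit variance, for any fixed number of inner particles. We give a short, self-contained proof. A single induction on characteristic functions yields the law of large numbers, the central limit theorem and the variance together, without martingales, truncation or limit theorems for triangular arrays. The only moment assumption is that the mean and variance in the statement are finite.

*Keywords:* particle filtering, proper weighting, asymptotic variance, characteristic functions

## 1 Introduction

Sequential Bayesian inference in high dimensions depends on good proposal distributions. The fully adapted sequential Monte Carlo (SMC) sampler of Pitt and Shephard (1999) uses the locally optimal one, but it can seldom be implemented. NSMC (Naesseth et al., 2015, 2016) imitates it with *properly weighted* samples from an inner sampler.

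Our subject is the main theorem of Naesseth et al. (2016), henceforth NLS. It is a central limit theorem (CLT) in the number $N$ of outer particles, and its variance shows how the inner sampler affects the error.

The strategy is to leave the particles uncentred. Given the past, each generation is i.i.d., so the conditional characteristic function of the scaled error is exactly $(1+W_N/N)^N$. Here $W_N$ is a ratio of averages over the previous generation. If the test function may contain a lower-order term depending on $N$, these averages are of the same kind as the one we started from. By induction $W_N$ converges in distribution to some $W$, and $\mathbb E[e^W]$ is the required Gaussian characteristic function.

The outside results used are dominated convergence, the continuous mapping and Slutsky theorems, and Lévy's continuity theorem. Even the classical law of large numbers and CLT are not needed.

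### Related work

NLS quote a general CLT from Naesseth et al. (2015), which takes the form of the theorem of Chopin (2004) on an extended space. They then solve its variance recursions in three lemmas. We keep their device of making the inner sampler's variables part of the particle. Fearnhead et al. (2008) treat random weights in the same way.

CLTs for particle filters go back to Del Moral and Guionnet (1999). Martingale proofs are given by Del Moral (2004, Chapter 9), whose kernel formalism we use, and by Chan and Lai (2013). The latter assume only a finite asymptotic variance, so that hypothesis is not new for ordinary particle filters. Inductive proofs are given by Chopin (2004), Künsch (2005), and Douc and Moulines (2008).

The closest argument is that of Künsch (2005, Theorem 4). It also treats resampling and propagation as one conditionally i.i.d. draw and inducts with characteristic functions. Like the other martingale and inductive proofs above, it separates a conditionally centred sampling error from the inherited error. That route has four stages:

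1. Prove consistency.
2. Use it to control conditional variances and tails.
3. Apply a CLT for arrays.
4. Recombine the errors.

Lemma 1 below replaces all four. Its expansion of the exponential is the textbook one from the i.i.d. theorems of Khinchin and Lévy. Our contribution is the uncentred induction with $N$-dependent test functions, which we have not seen elsewhere.

## 2 Sequential probabilistic models

Fix a horizon $t\ge1$. The targets are densities
$$\pi_s(x_{1:s})=\gamma_s(x_{1:s})/Z_s,\qquad 0<Z_s<\infty,\qquad s=1,\dots,t,$$
with respect to products of $\sigma$-finite measures $dx_1,\dots,dx_s$. We let $x_{1:0}$ be empty and put $\pi_0=\gamma_0=Z_0=1$. The method is built on the ratios $\gamma_s/\gamma_{s-1}$, so as usual $\gamma_s$ vanishes wherever $\gamma_{s-1}$ does, and $0/0=0$.

We write $\mu(f)=\int f\,d\mu$, and $\Rightarrow$ for convergence in distribution as $N\to\infty$. A normal law with variance zero is a point mass.

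## 3 Nested Sequential Monte Carlo Methods

### 3.1 The Sampler

The inner sampler has three parts. A probability kernel $\eta_{s-1}$ generates its internal variables $u_{s-1}$, a function $\tau_s\ge0$ turns them into a weight, and a probability kernel $\kappa_s$ draws the next state. These depend on the number $M$ of inner particles, which is fixed and omitted from the notation.

**Algorithm 1 (NSMC).** For $s=1,\dots,t$, carry out each step independently for $j=1,\dots,N$:

1. Draw $u_{s-1}^j\sim\eta_{s-1}(\cdot\mid x_{1:s-1}^j)$.
2. Draw an index $a_s^j$, equal to $k$ with probability proportional to $\tau_s(u_{s-1}^k)$.
3. Draw $x_s^j\sim\kappa_s(\cdot\mid u_{s-1}^{a_s^j})$ and put $x_{1:s}^j=(x_{1:s-1}^{a_s^j},x_s^j)$.

If all weights in step 2 vanish, the algorithm may continue in any way.

**Definition 1 (Proper weighting).** The inner sampler is *properly weighted* if, for each $s$ and $\pi_{s-1}$-almost every $x_{1:s-1}$, the following measures in $x_s$ agree:
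$$\int\eta_{s-1}(du\mid x_{1:s-1})\,\tau_s(u)\,\kappa_s(dx_s\mid u)=\frac{\gamma_s(x_{1:s})}{\gamma_{s-1}(x_{1:s-1})}\,dx_s. \tag{1}$$

This is the standing requirement of NLS. A positive constant factor on the right can be absorbed into $\tau_s$ without changing the algorithm.

### 3.2 Theoretical Justification

For a real function $\varphi\in L^1(\pi_t)$, put $h_t=\bar\varphi=\varphi-\pi_t(\varphi)$. For $0\le s<t$ put
$$h_s(x_{1:s},u_s)=\frac{Z_s}{Z_{s+1}}\tau_{s+1}(u_s)\int\kappa_{s+1}(dx_{s+1}\mid u_s)\int\bar\varphi(x_{1:t})\frac{\pi_t(x_{1:t})}{\pi_{s+1}(x_{1:s+1})}\,dx_{s+2:t}. \tag{2}$$
There is no inner integration when $s=t-1$, and $h_s=0$ where $\tau_{s+1}=0$. Lemma 2 shows that $h_s$ is well defined almost everywhere.

**Theorem 1 (Central Limit Theorem; NLS, Theorem 1).** *Assume (1). Let $\Sigma_t(\varphi)=\sum_{s=0}^t\sigma_{s,t}(\varphi)$, where $\sigma_{t,t}(\varphi)=\pi_t(\bar\varphi^2)$ and*
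$$\sigma_{s,t}(\varphi)=\int\Big[\int h_s(x_{1:s},u_s)^2\,\eta_s(du_s\mid x_{1:s})\Big]\pi_s(x_{1:s})\,dx_{1:s},\qquad 0\le s<t.$$
*If $\Sigma_t(\varphi)<\infty$, the output of Algorithm 1 satisfies*
$$\sqrt N\Big(\frac1N\sum_{j=1}^N\varphi(x_{1:t}^j)-\pi_t(\varphi)\Big)\Rightarrow\mathcal N\big(0,\Sigma_t(\varphi)\big). \tag{3}$$

*Proof.* See Section A.1. ∎

The bracket is the function $\Psi^M_{s,t}$ of NLS, and for $s=0$ there is no outer integration. Thus $\Sigma_t(\varphi)$ is their $\Sigma_t^M(\varphi)$, term by term.

**Remark 1.** NLS impose recursively defined moment conditions of order $2+\delta$. We use none of them. We require only that $\pi_t(\varphi)$ and $\Sigma_t(\varphi)$ be finite, without which (3) has no meaning. Every case of the original theorem is therefore covered. The weights may be unbounded and may vanish.

**Remark 2.** The supplement of NLS also states a CLT for general proposals and adjustment multipliers. Section A.2 derives it from the same lemma. That section is not needed for Theorem 1.

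## A Supplementary Material

### A.1 Proof of Theorem 1

#### Notation and Definitions

Let $\mu_0,\dots,\mu_t$ be probability measures on measurable spaces $E_0,\dots,E_t$. Let $K_s$ be a finite nonnegative kernel from $E_{s-1}$ to $E_s$ such that
$$\mu_{s-1}(K_sf)=\mu_s(f)\qquad\text{for all measurable }f\ge0. \tag{4}$$
Since $|K_sf|\le K_s|f|$, the map $K_s:L^1(\mu_s)\to L^1(\mu_{s-1})$ is a contraction, and it preserves means.

Consider particles $\xi_s^1,\dots,\xi_s^N\in E_s$ with empirical measure $\mu_s^N$. Let $\mathcal F_s$ be generated by generations $0,\dots,s$, with $\mathcal F_{-1}$ trivial. Given $\mathcal F_{s-1}$, generation $s$ is i.i.d. with law
$$p_s^N(f)=\frac{\mu_{s-1}^N(K_sf)}{\mu_{s-1}^N(K_s1)}. \tag{5}$$
If $s=0$ or the denominator vanishes, we take $p_s^N=\mu_s$.

If $\mu_s(A)=0$, then $K_s1_A=0$ holds $\mu_{s-1}$-almost everywhere by (4). By induction on $s$, almost surely no particle falls in $A$. Functions defined only almost everywhere can therefore be evaluated at the particles.

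#### The Induction

**Lemma 1.** *Let $h_s\in L^2(\mu_s)$, $0\le s\le t$, be any real functions with $h_{s-1}=K_sh_s$ and $\mu_0(h_0)=0$. Put $v_s=\sum_{r=0}^s\mu_r(h_r^2)$. For every $s$, every $\theta\in\mathbb R$, and all nonrandom real functions $f_N\to f$ in $L^1(\mu_s)$,*
$$S_N:=\mu_s^N\big(\theta\sqrt N\,h_s+f_N\big)\Rightarrow\mathcal N\big(\mu_s(f),\,\theta^2v_s\big).$$
*In particular, taking $\theta=0$, we have $\mu_s^N(f_N)\to\mu_s(f)$ in probability.*

*Proof.* We use induction on $s$. The triple $(\theta,f_N,f)$ may be multiplied by any real number, so by Lévy's continuity theorem it suffices to show that
$$\mathbb E[e^{iS_N}]\to\exp\big(i\mu_s(f)-\theta^2v_s/2\big).$$

Define $g_N$ by
$$\exp\Big(\frac{i\theta h_s}{\sqrt N}+\frac{if_N}{N}\Big)=1+\frac{i\theta\sqrt N\,h_s+g_N}{N}. \tag{6}$$
Then $g_N\to g:=if-\theta^2h_s^2/2$ in $L^1(\mu_s)$. Indeed, with $a=\theta h_s/\sqrt N$,
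$$g_N=Ne^{ia}\big(e^{if_N/N}-1\big)+N\big(e^{ia}-1-ia\big).$$
Replacing $f_N$ by $f$ changes this by at most $|f_N-f|$. After the replacement it converges pointwise to $g$ and is dominated by $|f|+\theta^2h_s^2/2$.

Now $e^{iS_N}$ is the product of (6) over $N$ conditionally i.i.d. particles. Hence
$$\mathbb E\big[e^{iS_N}\mid\mathcal F_{s-1}\big]=\Big(1+\frac{W_N}{N}\Big)^N,\qquad W_N=p_s^N\big(i\theta\sqrt N\,h_s+g_N\big). \tag{7}$$
We claim that
$$W_N\Rightarrow W:=i\theta Y+\mu_s(g),\qquad Y\sim\mathcal N(0,v_{s-1}),\quad v_{-1}=0.$$
For $s=0$ this holds because $W_N=\mu_0(g_N)$. For $s\ge1$, whenever the denominator is positive, (5) gives
$$W_N=\frac{i\theta\,\mu_{s-1}^N(\sqrt N\,h_{s-1})+\mu_{s-1}^N(K_sg_N)}{\mu_{s-1}^N(K_s1)}.$$
The induction hypothesis applies to all three averages:

- $\mu_{s-1}^N(\sqrt N\,h_{s-1})\Rightarrow Y$.
- $\mu_{s-1}^N(K_sg_N)\to\mu_s(g)$ in probability, because the real and imaginary parts of $K_sg_N$ converge in $L^1(\mu_{s-1})$ to those of $K_sg$.
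- $\mu_{s-1}^N(K_s1)\to1$ in probability, so the denominator is positive with probability tending to one.

Slutsky's theorem proves the claim.

Since $(1+z/N)^N\to e^z$ uniformly on compact subsets of $\mathbb C$ and $(W_N)$ is tight, $(1+W_N/N)^N\Rightarrow e^W$. By (7) these variables have modulus at most one, so their expectations converge:
$$\mathbb E[e^{iS_N}]\to\mathbb E[e^W]=\exp\Big(-\frac{\theta^2v_{s-1}}2+i\mu_s(f)-\frac{\theta^2\mu_s(h_s^2)}2\Big).$$
This is the required limit. ∎

#### Application to Algorithm 1

Take $\xi_s^j=(x_{1:s}^j,u_s^j)$, where the unused variable $u_t$ is a constant. Write $\eta_sf(x_{1:s})=\int f(x_{1:s},u)\,\eta_s(du\mid x_{1:s})$, and define
$$\mu_s(f)=\pi_s(\eta_sf),\qquad K_sf(x_{1:s-1},u_{s-1})=\frac{Z_{s-1}}{Z_s}\tau_s(u_{s-1})\int\kappa_s(dx_s\mid u_{s-1})\,\eta_sf(x_{1:s}). \tag{8}$$
Generation $0$ is i.i.d. from $\mu_0=\eta_0$. Each later particle independently picks an ancestor with probability proportional to $\tau_s$, draws $x_s$ from $\kappa_s$, and draws $u_s$ from $\eta_s$. This is the rule (5).

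**Lemma 2.** *The measures and kernels (8) satisfy (4). The functions (2) satisfy $h_s=K_{s+1}\cdots K_t\bar\varphi$, $\mu_s$-almost everywhere.*

*Proof.* For $f\ge0$, proper weighting (1) gives
$$\eta_{s-1}K_sf(x_{1:s-1})=\int\frac{\pi_s(x_{1:s})}{\pi_{s-1}(x_{1:s-1})}\,\eta_sf(x_{1:s})\,dx_s. \tag{9}$$
Integrating against $\pi_{s-1}$ yields (4).

Next apply (9) repeatedly to the positive and negative parts of $\bar\varphi$. By (4), all terms are finite almost everywhere. The ratios telescope, leaving
$$\eta_{s+1}K_{s+2}\cdots K_t\bar\varphi\,(x_{1:s+1})=\int\bar\varphi(x_{1:t})\frac{\pi_t(x_{1:t})}{\pi_{s+1}(x_{1:s+1})}\,dx_{s+2:t}.$$
Substituting this into the definition of $K_{s+1}$ gives (2). ∎

By Lemma 2, $h_{s-1}=K_sh_s$ and $\mu_0(h_0)=\pi_t(\bar\varphi)=0$. By definition, $\mu_s(h_s^2)=\sigma_{s,t}(\varphi)<\infty$. Lemma 1 with $s=t$, $\theta=1$ and $f_N=0$ is therefore exactly (3).

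The convention for vanishing weights does not affect the limit. All conventions agree until a denominator in (5) is zero, and we showed that this has probability tending to zero. Theorem 1 follows. ∎

### A.2 General Nested Sequential Monte Carlo

In the general sampler, (1) holds with an unnormalised proposal $r_s(x_s\mid x_{1:s-1})$ in place of $\gamma_s/\gamma_{s-1}$, where $r_s>0$ wherever $\gamma_s>0$. There are also multipliers $\hat\nu_{s-1}(x_{1:s-1},u_{s-1})\ge0$, positive wherever $\tau_s$ is. Ancestors are drawn with probabilities proportional to $\hat\nu_{s-1}w_{s-1}$, where
$$w_0=1,\qquad w_s=\frac{\gamma_s\,\tau_s}{\gamma_{s-1}\,\hat\nu_{s-1}\,r_s}.$$
Ratios with zero denominator are set to zero.

Take particles $(x_{1:s},u_{0:s})$, and let $Q_s$ be the Markov kernel that appends $x_s\sim\kappa_s$ and then $u_s\sim\eta_s$. Define
$$\mu_0=\eta_0,\qquad K_sf=\frac{\hat\nu_{s-1}w_{s-1}\,Q_sf}{\mu_{s-1}(\hat\nu_{s-1}w_{s-1})},\qquad\mu_s(f)=\mu_{s-1}(K_sf).$$
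The normalising constants are assumed positive and finite, as the definitions in NLS also require. Then (4) and (5) hold by construction.

**Theorem 2 (NLS, Theorem 2).** *Let $\varphi\in L^1(\pi_t)$, $h_t=w_t\bar\varphi/\mu_t(w_t)$ and $h_{s-1}=K_sh_s$. If $v_t=\sum_{s=0}^t\mu_s(h_s^2)<\infty$, then*
$$\sqrt N\Big(\frac{\sum_jw_t^j\,\varphi(x_{1:t}^j)}{\sum_jw_t^j}-\pi_t(\varphi)\Big)\Rightarrow\mathcal N(0,v_t).$$

*Proof.* We first show that there are constants $0<c_s<\infty$ with $\mu_s(w_sf)=c_s\,\pi_s(\eta_sf)$ for every $f(x_{1:s},u_s)\ge0$. This is clear for $s=0$. For $s\ge1$, the function
$$F=\hat\nu_{s-1}Q_s(w_sf)=\tau_s\int\kappa_s(dx_s\mid u_{s-1})\,\frac{\gamma_s}{\gamma_{s-1}r_s}\,\eta_sf$$
depends only on $(x_{1:s-1},u_{s-1})$, and proper weighting gives $\eta_{s-1}F=\int(\gamma_s/\gamma_{s-1})\,\eta_sf\,dx_s$. Since $\mu_s(w_sf)$ is a constant multiple of $\mu_{s-1}(w_{s-1}F)$, the identity follows by induction.

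Hence $0<\mu_t(w_t)<\infty$ and $\mu_0(h_0)=\mu_t(h_t)=0$. The scaled error equals
$$\sqrt N\,\mu_t^N(h_t)\cdot\frac{\mu_t(w_t)}{\mu_t^N(w_t)}.$$
By Lemma 1, the first factor converges in distribution to $\mathcal N(0,v_t)$ and the second converges in probability to one. ∎

**Remark 3.** In the notation of NLS, $\mu_s=\Pi'_{s-1}Q_s^M$, $K_s=w'_{s-1}Q_s^M$ and $h_t=\omega_t\bar\varphi$. For $\mu_s$-centred $h$, the law of total variance combines their three recursions into $\tilde V_s^M(h)=\tilde V_{s-1}^M(K_sh)+\mu_s(h^2)$, with $\tilde V_0^M(h)=\mu_0(h^2)$. Their variance $\tilde V_t^M(h_t)$ is therefore $v_t$.

## References

H. P. Chan and T. L. Lai. A general theory of particle filters in hidden Markov models and some applications. *Annals of Statistics*, 41(6):2877–2904, 2013.

N. Chopin. Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Annals of Statistics*, 32(6):2385–2411, 2004.

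P. Del Moral. *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. Springer, 2004.

P. Del Moral and A. Guionnet. Central limit theorem for nonlinear filtering and interacting particle systems. *Annals of Applied Probability*, 9(2):275–297, 1999.

R. Douc and E. Moulines. Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *Annals of Statistics*, 36(5):2344–2376, 2008.

P. Fearnhead, O. Papaspiliopoulos, and G. O. Roberts. Particle filters for partially observed diffusions. *Journal of the Royal Statistical Society, Series B*, 70(4):755–777, 2008.

H. R. Künsch. Recursive Monte Carlo filters: algorithms and theoretical analysis. *Annals of Statistics*, 33(5):1983–2021, 2005.

C. A. Naesseth, F. Lindsten, and T. B. Schön. Nested sequential Monte Carlo methods. In *Proceedings of the 32nd International Conference on Machine Learning*, pages 1292–1301, 2015. Extended version: arXiv:1502.02536.

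C. A. Naesseth, F. Lindsten, and T. B. Schön. High-dimensional filtering using nested sequential Monte Carlo. arXiv:1612.09162, 2016.

M. K. Pitt and N. Shephard. Filtering via simulation: auxiliary particle filters. *Journal of the American Statistical Association*, 94(446):590–599, 1999.
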